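# Cyclic Descent Algorithm for M-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamura proved that an M-convex function in $n$ variables, whose effective domain has $\ell_\infty$-diameter $L$, can be minimized from a given feasible point with $O(n^3\log(L/n))$ function evaluations. We give a short proof of this bound directly from the exchange axiom. It uses a different algorithm, which visits the coordinates cyclically with predetermined step lengths and never reduces the domain. The proof also covers quasi M-convex functions, in the sense of condition (SSQM$^{\neq}$), provided that a minimizer exists.

## 1 Introduction

M-convex functions, introduced by Murota [3], are one of the two basic classes of functions in discrete convex analysis [4]. Their minimization includes both optimization of valuated matroids [1] and separable convex resource allocation. The purpose of this paper is to simplify the proof that this problem can be solved efficiently.

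Let $V$ be a set of $n\ge 1$ elements. We write $\chi_U$ for the characteristic vector of $U\subseteq V$, and put $\chi_v=\chi_{\{v\}}$ and $\mathbf 1=\chi_V$. For $z\in\mathbf Z^V$, the sets of coordinates at which $z$ is positive and negative are denoted by $\mathrm{supp}^+(z)$ and $\mathrm{supp}^-(z)$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$. The function $f$ is *M-convex* if $\mathrm{dom}\,f\ne\emptyset$ and

**(M-EXC)** for all $x,y\in\mathrm{dom}\,f$ and $u\in\mathrm{supp}^+(x-y)$, there is $v\in\mathrm{supp}^-(x-y)$ with
$$f(x)+f(y)\ \ge\ f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

Let $F$ bound the time for one evaluation of $f$. When $\mathrm{dom}\,f$ is bounded, let $L$ be its $\ell_\infty$-diameter. In time bounds, arithmetic operations have unit cost and $\log t$ means $\log_2\max\{2,t\}$.

Shioura [7] obtained the first polynomial bound, $O(Fn^4(\log L)^2)$, by repeatedly cutting off parts of the domain. Moriguchi, Murota and Shioura [2] proved a proximity theorem and reached $O(Fn^3\log(L/n))$ for functions that remain M-convex under scaling. Tamura [9, Theorem 3.5] established this bound for every M-convex function with bounded effective domain. His proof combines a scaled version of Shioura's cut theorem with a shrinking box, one scaling factor per coordinate, and a delicate potential argument. For more recent work on descent with long steps, see Oki and Shioura [6].

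The closest work to ours, and the simplest earlier proof known to us, is that of Shioura [8] (see also [4, Section 10.1]). It uses one scaling factor per phase and maintains a vector of lower bounds, which restricts the moves and is raised by means of the scaled cut theorem. (We describe [8] from memory; no proof below depends on it.)

We prove Tamura's bound, under his hypotheses, by replacing his algorithm with the following one. Start with $K\ge L$, and repeat until $K=0$:

> Put $\alpha=\lceil K/n\rceil$. For each coordinate in turn, transfer $\alpha$ units from it to the best coordinate, possibly itself. Subtract $\alpha$ from $K$.

The analysis consists of one invariant: some minimizer is at least $x-K\mathbf 1$, where $x$ is the current point. Its preservation rests on one lemma, proved by two uses of (M-EXC). The algorithm stores no bound vectors or active sets, and $f$ is never restricted. The step lengths do not depend on the values of $f$, so no potential function is needed to count iterations. A doubling search for $K$ replaces the computation of $L$. We assume no earlier result, not even that local minimality implies global minimality.

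Several ingredients are borrowed. The transfer to the best coordinate is the basic move of [8, 9], and the use of one-sided bounds follows [8]. A pass that treats each element once goes back to the greedy algorithm of Dress and Wenzel [1]. Our lemma is a variant of the proximity and cut theorems of [2, 9]. Our contribution is its short proof, together with the observation that the fixed schedule above makes domain reduction unnecessary.

The lemma is proved in Section 2 and the main theorem in Section 3. Section 4 carries the proof over to quasi M-convex functions.

## 2 Two Properties of an M-convex Function

In this section and the next, $f$ is an M-convex function that has a minimizer.

**Proposition 2.1** *If $x\in\mathrm{dom}\,f$ and some minimizer $x_*$ satisfies $x_*\ge x$, then $x$ is a minimizer.*

**Proof.** Otherwise $f(x_*)\ne f(x)$, so $\mathrm{supp}^+(x_*-x)$ is nonempty while $\mathrm{supp}^-(x_*-x)$ is empty. This contradicts (M-EXC). ∎

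For a positive integer $\alpha$ and $w\in V$, we call $x\in\mathrm{dom}\,f$ *$\alpha$-stable at $w$* if
$$f(x)\le f(x+\alpha(\chi_v-\chi_w))\qquad(v\in V).$$
The next lemma says that stability at $w$ lets us impose a lower bound on coordinate $w$ of a minimizer while keeping the lower bounds on its other coordinates.

**Lemma 2.2** *Let $x$ be $\alpha$-stable at $w$, and let $l\in\mathbf Z^V$ satisfy $l\le x-(n-1)(\alpha-1)\chi_w$. If a minimizer $x_*$ satisfies $x_*(v)\ge l(v)$ for all $v\ne w$, then some minimizer is at least $l$.*

**Proof.** Consider the finite set
$$C=\Big\{\,x+\sum_{v\ne w}t_v(\chi_v-\chi_w)\ \Big|\ t_v\in\{0,1,\dots,\alpha\}\Big\}.$$
Among the points that minimize $f$ on $C$, choose $y$ with $y(w)$ largest. Since $x\in C$, we have $y\in\mathrm{dom}\,f$.

We claim that every coefficient $t_v$ of $y$ is less than $\alpha$. Suppose that $t_v=\alpha$, and put $d=\chi_v-\chi_w$. Since $f(x+\alpha d)\ge f(x)$, there is a first point $z$ among $x,\ x+d,\ \dots,\ x+(\alpha-1)d$ with $f(z+d)\ge f(z)$. It satisfies $f(z)\le f(x)<+\infty$. We have $v\in\mathrm{supp}^+(y-z)$ and $\mathrm{supp}^-(y-z)=\{w\}$, so (M-EXC) gives $f(y)+f(z)\ge f(y-d)+f(z+d)$. Hence
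$$f(y-d)\le f(y). \tag{1}$$
But $y-d$ lies in $C$ and has a larger $w$-coordinate than $y$, a contradiction.

The claim has two consequences. First, $y\ge x-(n-1)(\alpha-1)\chi_w\ge l$. Second, $y-\chi_w+\chi_v\in C$ for every $v$, so $y$ is $1$-stable at $w$.

Now suppose that $x_*(w)<l(w)$. Then $w\in\mathrm{supp}^+(y-x_*)$. By (M-EXC) and the $1$-stability of $y$, there is $v$ with $x_*(v)>y(v)\ge l(v)$ and
$$f(x_*+\chi_w-\chi_v)\le f(x_*). \tag{2}$$
Thus $x_*+\chi_w-\chi_v$ is another minimizer satisfying the hypothesis, with a larger $w$-coordinate. Repeat this replacement until that coordinate reaches $l(w)$. ∎

The constant $(n-1)(\alpha-1)$ is that of [2], and the last paragraph of the proof is the cut argument of [7]. Minimizing over transfers out of one coordinate is an idea from [5] and [9, Theorem 4.4]. In the latter proof, the set of transfers depends on a specially chosen minimizer, and the coefficients are bounded by induction. With the fixed set $C$, the single exchange (1) suffices.

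## 3 Proposed Algorithm

The following function visits each coordinate once. The order of the visits and the breaking of ties are arbitrary.

**function** SWEEP$(x,\alpha)$

ℓ1: **for each** $u\in V$ **do** {

ℓ2: &emsp; find $w\in V$ minimizing $f(x+\alpha(\chi_w-\chi_u))$ ;

ℓ3: &emsp; $x:=x+\alpha(\chi_w-\chi_u)$ } ;

ℓ4: **return** $x$.

A sweep uses $n^2$ evaluations. Since $w=u$ is allowed, $f(x)$ never increases, and $x$ stays in $\mathrm{dom}\,f$.

For an integer $K\ge0$, we call $x\in\mathrm{dom}\,f$ *$K$-close* if some minimizer is at least $x-K\mathbf 1$. By Proposition 2.1, a $0$-close point is a minimizer.

**Lemma 3.1** *If $x$ is $K$-close and $\alpha$ is an integer with $1\le\alpha\le\lceil K/n\rceil$, then* SWEEP$(x,\alpha)$ *returns a $(K-\alpha)$-close point.*

**Proof.** The hypothesis gives $K\ge n(\alpha-1)+1$, that is,
$$K-\alpha\ge(n-1)(\alpha-1). \tag{3}$$
During the sweep, let $x$ be the current point and $U$ the set of coordinates not yet visited. We show that there is always a minimizer that is at least
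$$l=x-(K-\alpha)\mathbf 1-\alpha\chi_U .$$
For $U=V$ this is the hypothesis, and for $U=\emptyset$ it is the conclusion.

The visit to $u$ adds $\alpha(\chi_w-\chi_u)$ to $x$ and removes $u$ from $U$. It therefore adds $\alpha\chi_w$ to $l$, also when $w=u$. So the previous minimizer satisfies all the new bounds, except possibly the one at $w$. By the choice of $w$, the new $x$ is $\alpha$-stable at $w$. By (3), the new $x$ and $l$ satisfy $l\le x-(n-1)(\alpha-1)\chi_w$. Lemma 2.2 now gives a minimizer that is at least the new $l$. ∎

We repeat sweeps with the largest step length that Lemma 3.1 permits.

**function** DESCENT$(x,K)$

ℓ1: **while** $K>0$ **do** { $\alpha:=\lceil K/n\rceil$ ; $x:=$ SWEEP$(x,\alpha)$ ; $K:=K-\alpha$ } ;

ℓ2: **return** $x$.

**Lemma 3.2** *Let $x\in\mathrm{dom}\,f$, and let $K,k$ be nonnegative integers with $K\le2^kn$. Then* DESCENT$(x,K)$ *performs at most $(k+1)n$ sweeps. If $x$ is $K$-close, it returns a minimizer.*

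**Proof.** Each iteration multiplies $K$ by at most $1-1/n$, and $(1-1/n)^n<1/2$. Hence $K\le n$ after at most $kn$ iterations, and $K=0$ after at most $n$ more. If the input is $K$-close, the output is $0$-close by Lemma 3.1. ∎

Every $x^0\in\mathrm{dom}\,f$ is $L$-close when the domain is bounded. So if $L$ is known, DESCENT$(x^0,L)$ already achieves the desired bound. In general we use the standard doubling search.

**algorithm** CYCLIC_DESCENT$(f,x^0)$

ℓ1: **for** $k:=1,2,4,8,\dots$ **do** {

ℓ2: &emsp; $x:=$ DESCENT$(x^0,2^kn)$ ;

ℓ3: &emsp; **if** $x$ is $1$-stable at every $w\in V$ **then return** $x$ }.

**Theorem 3.3** *Let $f$ be an M-convex function that has a minimizer, and let $x^0\in\mathrm{dom}\,f$ be given. Then* CYCLIC_DESCENT *finds a minimizer in $O(Fn^3\log(D/n))$ time, where $D$ is the $\ell_\infty$-distance from $x^0$ to a nearest minimizer. In particular, every M-convex function with bounded effective domain is minimized from a given $x^0\in\mathrm{dom}\,f$ in $O(Fn^3\log(L/n))$ time. Neither $D$ nor $L$ needs to be known.*

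**Proof.** A minimizer clearly passes the test at line ℓ3. Conversely, suppose that $x$ passes it, and let $K\ge0$ be least such that $x$ is $K$-close. Choosing $w=u$ at every visit is a valid execution of SWEEP$(x,1)$, and it returns $x$. If $K\ge1$, Lemma 3.1 would make $x$ $(K-1)$-close. Hence $K=0$, and $x$ is a minimizer.

Let $m$ be the least positive integer with $2^mn\ge D$. For $k\ge m$, the point $x^0$ is $2^kn$-close. By Lemma 3.2, the algorithm stops at some $k<2m$, so the values of $k$ that it tries sum to less than $4m$. The trial with value $k$, including the test, uses $O(kn^3)$ evaluations and $O(kn^3)$ other operations. The total time is $O(Fn^3m)=O(Fn^3\log(D/n))$.

If $\mathrm{dom}\,f$ is bounded, then a minimizer exists and $D\le L$. ∎

## 4 Extension to Quasi M-convex Functions

Murota and Shioura [5] considered the following weakening of (M-EXC).

**(SSQM$^{\neq}$)** For all $x,y\in\mathrm{dom}\,f$ with $f(x)\ne f(y)$ and all $u\in\mathrm{supp}^+(x-y)$, there is $v\in\mathrm{supp}^-(x-y)$ such that

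(i) $f(x-\chi_u+\chi_v)\ge f(x)$ implies $f(y+\chi_u-\chi_v)\le f(y)$, and

(ii) $f(y+\chi_u-\chi_v)\ge f(y)$ implies $f(x-\chi_u+\chi_v)\le f(x)$.

Tamura [9, Theorem 4.5] extended his bound to such functions under two assumptions: the minimizers form an M-convex set, and a box containing $\mathrm{dom}\,f$ is given. The longest side of the box, which is at least $D$, then plays the role of $L$. The next theorem contains this result and needs only the existence of a minimizer.

**Theorem 4.1** *Let $f$ satisfy* (SSQM$^{\neq}$) *and have a minimizer, and let $x^0\in\mathrm{dom}\,f$ be given. Then* CYCLIC_DESCENT *finds a minimizer in $O(Fn^3\log(D/n))$ time, with $D$ as in Theorem 3.3.*

**Proof.** We used (M-EXC) in exactly three places, and (SSQM$^{\neq}$) can replace it in each.

In Proposition 2.1 we have $f(x_*)\ne f(x)$, so the same contradiction arises.

For (1), note that $z\in C$ and $z(w)>x(w)-\alpha\ge y(w)$. The choice of $y$ therefore gives $f(z)\ne f(y)$. Apply (SSQM$^{\neq}$) to $y$, $z$ and $v$. The exchange partner must be $w$, and (ii) turns $f(z+d)\ge f(z)$ into (1).

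For (2), we may assume that $f(y)\ne f(x_*)$, since otherwise $y$ itself is a minimizer that is at least $l$. Apply (SSQM$^{\neq}$) to $y$, $x_*$ and $w$. Then (i) and the $1$-stability of $y$ at $w$ give (2). ∎
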